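\documentclass{article}
\usepackage{natbib}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{parskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\AAA}{\mathcal{A}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\load}{\mathrm{load}}
\newcommand{\tail}{\mathrm{tail}}
\newcommand{\etail}{\widehat{\mathrm{tail}}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\IP}{\mathrm{IP}}
\newcommand{\err}{\mathrm{err}}

\title{On the Round Complexity of Privately Learning Axis-Aligned Rectangles}
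\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Axis-aligned rectangles over a grid $X^d$ can be learned with differential privacy from about $d^{1.5}$ examples by handling all axes at once. Sadigurschi and Stemmer reduced this to about $d$ by handling the axes one after another and deleting exposed points in between. We ask how many rounds of deletion this saving requires.
We give an $r$-round learner with sample complexity
$\tO\big(d^{1+1/(2^{r+1}-2)}\log^*|X|\big)$.
The exponents are $3/2,\,7/6,\,15/14,\dots$, and $\log\log d$ rounds achieve what previously took $d$.
When each round uses fresh examples, we show that these exponents are optimal, both for algorithms that run arbitrary private computations on the separate axes and for robust shuffle protocols. In the local model, with no restriction on the protocol, we show that the $r$-round sample complexity is $\tT\big(d^{2+1/(2^r-1)}\big)$. The lower bounds hold for improper learners, and all follow from one round elimination argument.
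\end{abstract}

\section{Introduction}

Differential privacy limits what the result of a computation can reveal about any one of the people whose data went into it. It does so by requiring that the distribution of the result barely moves when one person's record is replaced.

\begin{definition}[\citealt{DMNS06}]
Two distributions $P,Q$ are \emph{$(\eps,\delta)$-indistinguishable} if $P(E)\le e^\eps Q(E)+\delta$ and $Q(E)\le e^\eps P(E)+\delta$ for all events $E$. An algorithm is \emph{$(\eps,\delta)$-differentially private} if its output distributions on any two databases that differ in a single record are $(\eps,\delta)$-indistinguishable.
\end{definition}

Private learning \citep{KLNRS11} imposes this requirement on the training set of a PAC learner. The resource that is usually counted is the number of examples. A second resource is adaptivity. Many private learners release something, use it to decide which examples to look at next, and repeat. Each repetition costs a pass over the data, or a round of communication when the data stays with its owners. We study this resource for a textbook concept class.

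\begin{question}
How much adaptivity does it take to privately learn axis-aligned rectangles?
\end{question}

\subsection{Existing and New Results}

In this introduction we suppress the accuracy, confidence and privacy parameters. Let $X$ be a finite ordered set. \citet{BNS13} learned rectangles over $X^d$ from $\tO(d^3 8^{\log^*|X|})$ examples. A simple learner that treats all axes in parallel, and pays for composition, brings the dependence on $d$ down to $d^{1.5}$. \citet{SS21} showed how to avoid paying for composition. Their algorithm, \texttt{RandMargins}, uses $\tO(d(\log^*|X|)^{1.5})$ examples. \citet{CLNSS23} improved this to $\tO(d\log^*|X|)$ with their Reorder-Slice-Compute paradigm. A lower bound of $\Omega(d\log^*|X|)$ holds for proper learners \citep{BNSV15} and also for improper ones \citep{DS26}.

Both of these linear-in-$d$ learners work through the axes sequentially, and it is this that lets them avoid composition. So we can have one round with $d^{1.5}$ examples, or $d$ rounds with $d$ examples.

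\begin{question}
What is the sample complexity with $r$ rounds? In particular, how many rounds are needed in order to avoid the cost of composition?
\end{question}

Very few rounds suffice.

\begin{theorem}[informal]\label{thm:informal-upper}
For every $r\le\log d$, rectangles over $X^d$ can be privately learned in $r$ rounds from
$\tO\big(d^{1+1/(2^{r+1}-2)}\log^*|X|\big)$ examples. For $r=\lceil\log\log d\rceil$ this is $\tO(d\log^*|X|)$.
\end{theorem}

A curator who holds the database can hide any amount of adaptivity inside a single computation, so a lower bound has to say what a round is. We consider three models, defined in Section~\ref{sec:prelim}. In a round of an \emph{axis-wise} protocol, a public rule decides which examples are shown to which axes, and an arbitrary private algorithm is run on each axis. The parallel learner, \texttt{RandMargins} and our learner all have this form. The other two are the standard \emph{robust shuffle} and \emph{local} models, in which a user's messages may depend on her whole example in any way. A protocol is \emph{batched} if every example is used in at most one round.

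\begin{theorem}[informal]\label{thm:informal-tight}
For every $r\le\log d$, the sample complexity of learning rectangles over $X^d$ in $r$ rounds is as follows, up to factors polylogarithmic in $d$ and $|X|$.
\begin{center}\upshape
\begin{tabular}{lccccc}
\toprule
Protocols & $r$ rounds & $r=1$ & $r=2$ & $r=3$ & $r=\lceil\log\log d\rceil$\\
\midrule
Axis-wise, batched & $d^{1+1/(2^{r+1}-2)}$ & $d^{3/2}$ & $d^{7/6}$ & $d^{15/14}$ & $d$\\
Robust shuffle, batched & $d^{1+1/(2^{r+1}-2)}$ & $d^{3/2}$ & $d^{7/6}$ & $d^{15/14}$ & $d$\\
Local, fully interactive & $d^{2+1/(2^{r}-1)}$ & $d^{3}$ & $d^{7/3}$ & $d^{15/7}$ & $d^2$\\
\bottomrule
\end{tabular}
\end{center}
In each row, $(1\pm o(1))\log\log d$ rounds are necessary and sufficient to come within a polylogarithmic factor of the last column.
\end{theorem}

The lower bounds hold for improper learners, and already for $|X|=2$, where rectangles are Boolean conjunctions. They also match the upper bounds in the accuracy $\alpha$ and in $\eps$. For axis-wise protocols that reuse examples, as \texttt{RandMargins} does, we prove the same lower bound when $\eps\le1/\sqrt d$. Hence reuse cannot improve any guarantee that scales as $1/\eps$. Whether it helps for constant $\eps$ is left open. We do not determine the optimal dependence on $|X|$ for a given $r$.

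\paragraph{Related work.}
Interaction is known to matter in the local model \citep{KLNRS11,DF19}, and \citet{JMR20} separate $r$ from $r+1$ sequential rounds using pointer chasing. Rectangles are learnable from polynomially many examples even in one round: for conjunctions, simulating the statistical query learner of \citet{Kearns98} gives $\tO(d^3)$. Our concern is the exact exponent. Exponents of a similar shape arise in parallel maximum finding \citep{Valiant75}, and through it in the hypothesis selection algorithm of \citet{GKKNWZ20}.

The closest relatives of our algorithm are the learner for product distributions of \citet{KLSU19}, which takes about $\log d$ rounds, and the DP-SIPS mechanism for partition selection of \citet{SDH23}, whose accuracy was evaluated experimentally. Both remove the frequent coordinates so that the remaining ones can be examined with less noise. We combine this idea with the deletion of exposed points from \citet{SS21}.

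Our lower bound uses Assouad's method with a Bessel inequality, as is common in local privacy \citep{DJW18,DR19,ACST23}. For the shuffle model we adapt the dummy users and the hybrid argument of \citet{BCJM21} and \citet{CU21}. Eliminating rounds by hiding the important part of an input among decoys is familiar from communication complexity; see, e.g., \citet{ANRW15}. The step that we believe is new carries the Bessel inequality from frequent axes to rare ones, one round at a time.

\subsection{Baseline Constructions}

The parallel learner and \texttt{RandMargins} are both built from the following primitive.

\begin{definition}[\citealt{BNSV15}]
An \emph{interior point} of a multiset $S$ over $X$ is a value $v\in X$ with $\min S\le v\le\max S$. We write $\IP(\eps,\delta,\beta)$ for the least $m$ such that some $(\eps,\delta)$-differentially private algorithm finds an interior point of every multiset of size $m$ with probability at least $1-\beta$.
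\end{definition}

Suppose that the target is $\{x:x\le p^*\}$. On axis $i$, take the $\Delta$ largest coordinates of the positive examples, and let $p[i]$ be a private interior point of them. The rectangle $\{x:x\le p\}$ lies inside the target and misses at most $d\Delta$ positive examples. If all axes are handled at once, one example may take part in $d$ computations. Composition then forces $\Delta\approx\sqrt d$, so about $d^{1.5}$ examples are missed. \texttt{RandMargins} deletes the examples that reach $p[i]$ before it turns to axis $i+1$. With suitable noise in the number of points taken, an example is deleted after a few participations, and $\Delta$ needs to grow only polylogarithmically with $d$. There are two obvious ways to interpolate.

\paragraph{Failed Attempt \#1.}
Split the axes into $r$ groups and handle one group per round. An example may still take part in all $d/r$ computations of a group. This leads to $\Delta\approx\sqrt{d/r}$ and to $d^{1.5}/\sqrt r$ examples, so a nearly linear sample still takes nearly $d$ rounds.

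\paragraph{Failed Attempt \#2.}
Handle all axes in every round, and use the later rounds to push the sides of the rectangle outwards. If we delete every example outside the first rectangle, we have already lost $d^{1.5}$ of them. If we delete none, one example may again take part in $d$ computations, and the second round is no more accurate than the first.

\subsection{Our Solution -- A Technical Overview}

Call the number of axes on which an example lies beyond the current rectangle its \emph{load}. After the first round, as many as $d^{1.5}$ positive examples may have nonzero load. However, the \emph{sum} of their loads is also only about $d^{1.5}$. Hence at most about $d$ of them have load above $\sqrt d$, and we can afford to delete these. In the second round, we show each remaining example only to the axes on which it is still outside. Composition is now over $\sqrt d$ axes, so $\Delta\approx d^{1/4}$ suffices. In general:

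\begin{lemma}[informal]
If all loads are at most $t$, then one round, followed by the deletion of about $Kd$ examples, brings all loads below $\sqrt t/K$.
\end{lemma}

The recursion $t_{j+1}=\sqrt{t_j}/K$ leads from $t_1=d$ to $t_{r+1}=1$ exactly when $K=d^{1/(2^{r+1}-2)}$.

The same recursion defines the hard distribution. We assign the axes to levels $1,\dots,r+1$ at random, so that an example has roughly $t_j$ nonzero coordinates of level $j$. To be accurate, the learner must get the last level right. In each of our models, a round is no more informative than a noisy measurement of the mean of a function $f$ that maps examples to the unit ball of a Hilbert space. By Bessel's inequality, $f$ can depend on a typical axis of level $j$ with strength only about $1/\sqrt{t_j}$. If the protocol cannot yet tell an axis of level $j$ from a deeper one, it is bound by the same limit on the deeper axes. These are nonzero with probability at most about $t_{j+1}/d$, so each of them moves the mean of $f$ by about $t_{j+1}/(d\sqrt{t_j})=1/(Kd)$.

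\begin{lemma}[informal]
Suppose that a round cannot detect a shift of $1/(Kd)$. If levels $j,\dots,r+1$ look alike before round $j$, then levels $j+1,\dots,r+1$ look alike after it.
\end{lemma}

Some care is needed because the function used in round $j$ depends on the earlier transcript, and thus on the hidden levels. We handle this by comparing all levels with a common \emph{blank} version of the axis, up to the first round in which the protocol pays too much attention to it.

\begin{remark}
Like \citet{SS21}, we work with rectangles that have a corner at the origin. For $X=\{0,\dots,|X|-1\}$, the map $x\mapsto(x,|X|-1-x)$ turns a general rectangle into such a rectangle in dimension $2d$.
\end{remark}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
Let $X=\{0,\dots,|X|-1\}$ with $|X|\ge2$. An \emph{example} is a pair $z=(x,y)\in X^d\times\{0,1\}$. For $p\in X^d$, the rectangle $h_p$ labels $x$ by $1$ iff $x[i]\le p[i]$ for all $i$. We write $\log$ for the base-two logarithm. Throughout, $d\ge4$, $1\le r\le\log d$, $0<\eps\le1$, and $\alpha,\beta,\delta\in(0,1/2)$. Set
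\begin{equation}\label{eq:schedule}
K=d^{1/(2^{r+1}-2)},\quad t_j=K^{2^{r+2-j}-2},\qquad\text{so that}\qquad t_1=d,\quad t_{r+1}=1,\quad \sqrt{t_j}=K\,t_{j+1}.
\end{equation}
Note that $K\le2$ when $r\ge\log\log d$.

\begin{definition}[PAC learning]
Let $\err_\PPP(h)=\Pr_{(x,y)\sim\PPP}[h(x)\ne y]$. An \emph{$(\alpha,\beta)$-learner} with sample complexity $n$ takes $n$ i.i.d.\ examples from any $\PPP$ on which some $h_{p^*}$ has error zero, and with probability at least $1-\beta$ returns a function $h$ with $\err_\PPP(h)\le\alpha$. It is \emph{proper} if $h$ is always a rectangle.
\end{definition}

A \emph{protocol} has $n$ users, and user $u$ holds an example $z_u=(x_u,y_u)$. It produces a public transcript $\pi$, consisting of public coins followed by the outputs of $r$ rounds. We write $\pi_{<j}$ for the part that precedes round $j$. The hypothesis is computed from $\pi$. To avoid measure-theoretic notation, we take the set of transcripts to be countable.

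\begin{definition}[Axis-wise protocols]
An \emph{$(\eps,\delta)$-axis-wise protocol} fixes sets $U_1,\dots,U_r\subseteq[n]$. In round $j$, based on $\pi_{<j}$, it chooses for each axis $i$ a set $F_i$ of examples, called a \emph{filter}, and an algorithm $\AAA_i$ whose output distributions are $(\eps_i,\delta)$-indistinguishable when an element is added to its input multiset. These must satisfy
\begin{equation}\label{eq:budget}
\sum_{i:\,z\in F_i}\eps_i^2\le\eps^2\qquad\text{for every example }z.
\end{equation}
Each $\AAA_i$ is run, with independent coins, on $\{(x_u[i],y_u):u\in U_j,\ z_u\in F_i\}$, and the $d$ outputs are published. The protocol is \emph{batched} if the sets $U_j$ are disjoint.
\end{definition}

Condition~\eqref{eq:budget} is the accounting of advanced composition, with the logarithmic factor waived and a new budget in each round. This leniency strengthens the lower bound; our algorithm is also $(\eps,\delta)$-differentially private as a whole. \texttt{RandMargins} is axis-wise with $d$ rounds. Reorder-Slice-Compute is not axis-wise, as its deletions are secret.

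\begin{definition}[Robust shuffle protocols; \citealt{BCJM21,CJMP22}]
An \emph{$(\eps,\delta)$-shuffle protocol} fixes disjoint batches $U_1,\dots,U_r\subseteq[n]$. In round $j$, based on $\pi_{<j}$, it chooses a randomized map from examples to finite multisets of messages. Every user in $U_j$ applies it independently, and the union of the multisets is published. For every set of at least $|U_j|/2$ users of the batch, the union of their messages alone must be an $(\eps,\delta)$-differentially private function of their examples.
\end{definition}

Without the restriction to batches, two rounds of shuffling can implement general secure computation with an honest majority \citep{BHNS20}.

\begin{definition}[Local protocols; \citealt{KLNRS11}]
In each round of an \emph{$\eps$-local protocol}, every user independently publishes a message whose distribution depends on her example and on the transcript of the earlier rounds. The whole transcript must be $(\eps,0)$-differentially private.
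\end{definition}

We use the following known results.

\begin{fact}[\citealt{DRV10}]\label{fact:comp}
The composition of at most $k$ algorithms, each $\big(\eps/\sqrt{8k\ln(2/\delta)},\ \delta/(2k)\big)$-differentially private, is $(\eps,\delta)$-differentially private.
\end{fact}

\begin{fact}[\citealt{KLNRS11,BBG18}]\label{fact:sub}
Running a $(1,\delta)$-differentially private algorithm on $m$ out of $\Delta$ records, sampled without replacement, is $(2m/\Delta,\delta)$-differentially private.
\end{fact}

\begin{fact}[\citealt{GKMP20}]\label{fact:poi}
There is a constant $C$ such that adding $\Poi(\mu)$ noise to an integer count of sensitivity $1$ is $(\eps,\delta)$-differentially private whenever $\mu\ge C\eps^{-2}\ln(2/\delta)$.
\end{fact}

\section{The Algorithm}\label{sec:alg}

For $p,x\in X^d$ let $\load_p(x)=|\{i:x[i]>p[i]\}|$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm} \texttt{ParallelMargins}

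\textbf{Input:} $n=rb$ examples, split into $r$ batches of size $b$.
\begin{enumerate}
\item Let $p^0=(0,\dots,0)$.
\item For $j=1,\dots,r$:
\begin{enumerate}
\item Call an example $(x,y)$ \emph{active} if $y=1$ and $\load_{p^{j-1}}(x)\le t_j$.
\item For each axis $i$, let $F_i$ be the set of active examples with $x[i]>p^{j-1}[i]$.
\item Apply a \emph{margin step} to batch $j$ with these filters, obtaining $p^j\ge p^{j-1}$.
\end{enumerate}
\item Return $h_{p^r}$.
\end{enumerate}}}
\end{center}

The margin step depends on the model. In describing it we write $t=t_j$ and $p=p^{j-1}$. Every possible example belongs to at most $t$ filters. Let $\eta=\alpha/(rdK)$, and let $\etail_i(v)$ be the fraction of the batch that belongs to $F_i$ and has $x[i]>v$. The step aims to make $\etail_i(p^j[i])\le\eta\sqrt t/2$ without leaving the target.

\paragraph{Axis-wise step.}
Let $m=\IP\big(1,\frac{\delta}{4d},\frac{\beta}{2rd}\big)$, let $\AAA$ be the corresponding interior point algorithm, and set
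$\eps_0=\eps/(4\sqrt{t\ln(2/\delta)})$ and $\Delta=\lceil 2m/\eps_0\rceil$.
On axis $i$, collect the values $x[i]$ of the examples of the batch that lie in $F_i$, add $\Delta$ copies of $p[i]$, and keep the $\Delta$ largest values. Run $\AAA$ on $m$ of them, sampled without replacement. Let $p^j[i]$ be the larger of the result and $p[i]$.

\paragraph{Shuffle and local steps.}
Let $L=\lceil\log|X|\rceil+1$, and let $c$ be the least odd integer with $c\ge tL$. Encode an example by a binary vector $\phi(z)$ that has an entry for each axis $i$ and each dyadic interval $J$, equal to $1$ iff $z\in F_i$ and $x[i]\in J$. There are at most $tL$ ones. Append $c$ dummy entries, set so that the number of ones is exactly $c$. The resulting dimension is $M\le4d|X|+c$. The average of $\phi$ over the batch is estimated as follows.
\begin{itemize}
\item \emph{Shuffle.} Let $\mu=16Cc\,\eps^{-2}\ln(2/\delta)\ln(8c/\delta)$. For each $a\in[M]$, a user sends $\phi(z)[a]+\Poi(2\mu/b)$ copies of the message $a$. Subtract $2\mu$ from each total and divide by $b$.
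\item \emph{Local} (after \citealt{DJW18}). A user publishes $o\in\{\pm1\}^M$ with probability
$2^{-M}\big(1+\frac\eps3\,\mathrm{sign}\langle o,\phi(z)\rangle\big)$.
Average the vectors $3o/(\eps\rho)$, where $\rho=2^{1-c}\binom{c-1}{(c-1)/2}=\Omega(1/\sqrt c)$.
\end{itemize}
Each $\etail_i(v)$ is a sum of at most $L$ entries of the average of $\phi$, and we estimate it by the corresponding sum. Let $p^j[i]$ be the least $v\ge p[i]$ whose estimate is at most $\eta\sqrt t/4$, or $|X|-1$ if there is none.

\begin{theorem}\label{thm:upper}
\texttt{ParallelMargins} is a proper $r$-round $(\alpha,\beta)$-learner, and can be implemented as:
\begin{enumerate}
\item a batched $(\eps,\delta)$-axis-wise protocol that is $(\eps,\delta)$-differentially private, with
\[
n=O\left(\frac{r^2dK}{\alpha}\left(\frac{m\sqrt{\log(1/\delta)}}{\eps}+\log\frac d\beta\right)\right);
\]
\item an $(\eps,\delta)$-shuffle protocol with $n=\tO\big(dK/(\alpha\eps)\big)$;
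\item an $\eps$-local protocol, in which each user speaks once, with $n=\tO\big(d^2K^2/(\alpha\eps)^2\big)$.
\end{enumerate}
In the last two items, $\tO$ hides factors polylogarithmic in $d,|X|,1/\beta$ and, for the shuffle model, $1/\delta$.
\end{theorem}

\begin{remark}
By \citet{CLNSS23}, $\IP(1,\delta,\beta)\le\log^*|X|\cdot\mathrm{polylog}\big(\log^*|X|/(\beta\delta)\big)$. Substituting this into the first item gives Theorem~\ref{thm:informal-upper}.
\end{remark}

Theorem~\ref{thm:upper} follows from two lemmas, proved in Sections~\ref{sec:privacy} and~\ref{sec:utility}. The matching lower bounds are in Section~\ref{sec:lower}.

\begin{lemma}\label{lem:privacy}
For every batch size $b$, the three implementations have the privacy properties stated in Theorem~\ref{thm:upper}.
\end{lemma}

\begin{lemma}\label{lem:utility}
With the sample sizes of Theorem~\ref{thm:upper}, the three implementations are $(\alpha,\beta)$-learners.
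\end{lemma}

\section{Privacy Analysis}\label{sec:privacy}

\begin{proof}[Proof of Lemma~\ref{lem:privacy}]
Replace one example of batch $j$. The earlier rounds are unaffected, and the later rounds depend on the example only through the output of round $j$. So we may fix $\pi_{<j}$, which fixes the filters, and analyze a single margin step.

\emph{Axis-wise.} Adding, removing or replacing one value changes the multiset of the $\Delta$ largest values by at most one replacement. By Fact~\ref{fact:sub}, the computation on each axis is $(\eps_0,\delta/(4d))$-differentially private with respect to any of these changes. Since $t\eps_0^2\le\eps^2$, condition~\eqref{eq:budget} holds. The old and the new example together belong to at most $2t$ filters, and all other axes receive identical inputs. Fact~\ref{fact:comp} with $k=2t$ shows that the step is $(\eps,\delta)$-differentially private.

\emph{Shuffle.} The union of the messages of at least $b/2$ users is described by $M$ counts, each with independent Poisson noise of mean at least $\mu$. Replacing an example changes at most $2c$ of the underlying counts, each by $1$. Apply Fact~\ref{fact:poi} to each of them, and then Fact~\ref{fact:comp} with $k=2c$.

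\emph{Local.} The probabilities of a message under two examples differ by a factor of at most $\frac{1+\eps/3}{1-\eps/3}\le e^\eps$.
\end{proof}

\section{Utility}\label{sec:utility}

\begin{proof}[Proof of Lemma~\ref{lem:utility}]
Let $h_{p^*}$ have error zero on $\PPP$. Condition on the rounds before round $j$, and suppose that $p^{j-1}\le p^*$, as is the case for $j=1$. Let $t=t_j$ and
$\tail_i(v)=\Pr_{z\sim\PPP}[z\in F_i\text{ and }x[i]>v]$. We first show that, with probability at least $1-\beta/r$,
\begin{equation}\label{eq:step}
p^j\le p^*\qquad\text{and}\qquad\tail_i(p^j[i])\le\eta\sqrt t\quad\text{for all }i.
\end{equation}

Take $b\ge8\ln(2rd/\beta)/\eta$. On each axis, apply the multiplicative Chernoff bound at the largest $v$ with $\tail_i(v)>\eta\sqrt t$, if there is one. By monotonicity, with probability at least $1-\beta/(2r)$, all pairs $i,v$ with $\tail_i(v)>\eta\sqrt t$ have $\etail_i(v)>\eta\sqrt t/2$. It remains to show that, with probability at least $1-\beta/(2r)$, the margin step achieves $p^j\le p^*$ and $\etail_i(p^j[i])\le\eta\sqrt t/2$ for all $i$.

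In the axis-wise step, all $d$ calls to $\AAA$ succeed with this probability. Every value given to $\AAA$ on axis $i$ is at most $p^*[i]$, so $p^j[i]\le p^*[i]$. Also, $p^j[i]$ is at least the $\Delta$-th largest value, so $\etail_i(p^j[i])\le\Delta/b$. Hence it suffices that
\[
b\ \ge\ \frac{2\Delta}{\eta\sqrt t}\ =\ O\left(\frac{m\sqrt{\log(1/\delta)}}{\eps\eta}\right).
\]

In the other two steps, it suffices to estimate every entry of the average of $\phi$ to within $\eta\sqrt t/(4L)$. Indeed, all tail estimates are then within $\eta\sqrt t/4$. As $\etail_i(p^*[i])=0$, the selected value is at most $p^*[i]$, and its empirical tail is at most $\eta\sqrt t/2$. In the shuffle step, Poisson tail bounds show that with probability $1-\beta/(2r)$ every entry has error
\[
O\Big(\big(\sqrt{\mu\log(Mr/\beta)}+\log(Mr/\beta)\big)\big/b\Big)=\tO\big(\sqrt t/(\eps b)\big),
\]
so $b=\tO(1/(\eps\eta))$ is enough. In the local step, $\E[o]=(\eps\rho/3)\phi(z)$, because the correlation between one of $c$ uniform signs and their majority is $\rho$. By Hoeffding's inequality, with probability $1-\beta/(2r)$ every entry has error $O(\sqrt{c\log(Mr/\beta)/b}\,/\eps)$, so $b=\tO(1/(\eps\eta)^2)$ is enough. In all three cases $n=rb$ is as stated in Theorem~\ref{thm:upper}.

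With probability at least $1-\beta$, then, \eqref{eq:step} holds in all rounds. Since $p^r\le p^*$, the output errs only on positive examples with $\load_{p^r}(x)\ge1=t_{r+1}$. Such an example is active in round $1$, as $t_1=d$. If $j$ is the last round in which it is active, then $\load_{p^j}(x)\ge t_{j+1}$. Since $p^j\ge p^{j-1}$, an active example with $x[i]>p^j[i]$ belongs to $F_i$. So~\eqref{eq:step} gives
\[
\E_{z\sim\PPP}\big[\load_{p^j}(x)\cdot\mathbf 1\{z\text{ is active in round }j\}\big]\le d\eta\sqrt{t_j}.
\]
By Markov's inequality and~\eqref{eq:schedule},
\[
\err_\PPP(h_{p^r})\le\sum_{j=1}^r\frac{d\eta\sqrt{t_j}}{t_{j+1}}=rd\eta K=\alpha.\qedhere
\]
\end{proof}

\section{The Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $d$ be larger than an absolute constant, and let $\alpha\le1/800$, $\beta\le1/10$ and $\delta\le\eps/d^{1.5}$. Consider an $r$-round $(\alpha,\beta)$-learner for rectangles over $X^d$, possibly improper, with sample complexity $n$.
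\begin{enumerate}
\item If it is an $(\eps,\delta)$-axis-wise protocol, and either it is batched or $\eps\le1/\sqrt d$, then $n=\Omega\big(dK/(r^3\alpha\eps)\big)$.
\item If it is an $(\eps,\delta)$-shuffle protocol, then $n=\Omega\big(dK/(r^3\alpha\eps)\big)$.
\item If it is an $\eps$-local protocol, then $n=\Omega\big(d^2K^2/(r^6\alpha^2\eps^2)\big)$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:upper} this gives Theorem~\ref{thm:informal-tight}. For its last sentence, observe that $K\le\mathrm{polylog}(d)$ forces $r\ge\log\log d-\log\log\log d-O(1)$.

From now on all examples come from $Z=\{0,1\}^d\times\{0,1\}$. Let $z_0$ be the origin labeled $1$, which is consistent with every $h_p$. Set $\lambda=200\alpha\le1/4$. For a distribution $D$ on $Z$, let $D^\lambda$ draw from $D$ with probability $\lambda$ and return $z_0$ otherwise. Let $P_D$ be the law of the transcript when the examples are i.i.d.\ from $D^\lambda$. For a function $f$ on $Z$ and a signed measure $\Gamma$, write $f(\Gamma)=\sum_z\Gamma(z)f(z)$.

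We need only one property of the three models.

\begin{definition}\label{def:smooth}
A protocol is \emph{$\Lambda$-smooth} if every partial transcript $\pi$ can be assigned a map $f_\pi$, from $Z$ to the unit ball of a Hilbert space, so that the following holds. Let $D,D'$ be distributions on $Z$, let $\Gamma=D-D'$, let $\xi\ge0$, and let $j\le r$. If $E$ is a set of transcripts of the first $j$ rounds such that $\|f_{\pi_{<l}}(\Gamma)\|\le\xi$ for all $\pi\in E$ and $1\le l\le j$, then
\[
|P_D(E)-P_{D'}(E)|\le\Lambda\big(\xi+\|\Gamma\|_1/\sqrt d\big).
\]
\end{definition}

It is essential that $f_\pi$ does not depend on $D$ or $D'$. The next claim is proved in the appendix.

\begin{claim}\label{claim:smooth}
The protocols in the three items of Theorem~\ref{thm:lower} are $\Lambda$-smooth for, respectively,
\[
\Lambda=O(r\lambda\eps n),\qquad\Lambda=O\big(r\lambda\eps n+r\sqrt d\big),\qquad\Lambda=O\big(r\lambda\eps\sqrt n\big).
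\]
\end{claim}

Since $r\sqrt d=o(d/r^2)$ for $r\le\log d$, Theorem~\ref{thm:lower} follows from this claim and the following lemma.

\begin{lemma}\label{lem:main}
If an $r$-round $(\alpha,1/10)$-learner is $\Lambda$-smooth, then $\Lambda=\Omega(dK/r^2)$.
\end{lemma}

The rest of this section proves Lemma~\ref{lem:main}. Let $k=\lfloor d/2\rfloor$, and from here on define $K$ and $t_j$ by~\eqref{eq:schedule} with $k$ in place of $d$. This changes $K$ by at most a constant factor. Assume towards a contradiction that
\begin{equation}\label{eq:assume}
\Lambda\le\frac{kK}{500r^2}.
\end{equation}

\paragraph{The hard distributions.}
Pair the axes into $k$ \emph{blocks}; a leftover axis is always $0$. The \emph{state} of a block consists of a symbol in $\{0,+,-\}$ and a flag in $\{0,1\}$. A vector of states $\omega=(\omega_1,\dots,\omega_k)$ defines an example $z(\omega)=(x(\omega),y(\omega))$. The point $x(\omega)$ encodes the symbols $0,+,-$ as $(0,0),(1,0),(0,1)$, and the label $y(\omega)$ is $1$ iff all flags are $0$.

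Let $q_j=t_j/(4k)$ and $q=q_{r+1}$, so that $1/4=q_1\ge\dots\ge q_{r+1}=1/(4k)$. A \emph{type} is either a pair $(\ell,s)$, with \emph{level} $\ell\in[r+1]$ and \emph{sign} $s\in\{+,-\}$, or the \emph{blank} type $\bot$. It determines a distribution on states:
\begin{itemize}
\item Type $(\ell,s)$ gives $(s,0)$ with probability $q_\ell$, gives $(-s,1)$ with probability $q$, and otherwise gives $(0,0)$.
\item Type $\bot$ gives $(0,1)$ with probability $q$, and otherwise gives $(0,0)$.
\end{itemize}
All types raise the flag equally often, so the frequency of the labels reveals nothing about them. For a vector of types $\theta$, let $D_\theta$ be the law of $z(\omega)$ when the states are drawn independently. If $\theta=((\ell_i,s_i))_{i\le k}$ has no blanks, then the label is $1$ iff every block $i$ shows $0$ or $s_i$. So $D_\theta^\lambda$ is labeled by a rectangle, whose corner encodes $s_1,\dots,s_k$. Distributions with a blank serve only for comparison and need not be realizable.

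The \emph{prior} draws the $k$ types independently. The sign is uniform, and independently the level is $r+1$ with probability $1/2$ and each of $1,\dots,r$ with probability $1/(2r)$.

\paragraph{Influences.}
Let $f$ map $Z$ to the unit ball of a Hilbert space. Let $f^{(i)}(\sigma,a)$ be the expectation of $f(z(\omega))$ when $\omega_i$ is set to $(\sigma,a)$ and the other states are drawn according to $\theta_{-i}$. For a sign $s$, define
\[
\Inf_{i,s}(f)=\sum_{a\in\{0,1\}}\big\|f^{(i)}(s,a)-f^{(i)}(0,a)\big\|^2 .
\]
This quantity depends on $\theta_{-i}$, but \emph{not} on $\theta_i$.

\begin{claim}\label{claim:inf}
Let $\theta=((\ell_i,s_i))_{i\le k}$ have no blanks.
\begin{enumerate}
\item[(i)] $\sum_i q_{\ell_i}\Inf_{i,s_i}(f)\le4$.
\item[(ii)] Let $\theta'$ be obtained by making block $i$ blank, and let $\Gamma=D_\theta-D_{\theta'}$. Then $\|\Gamma\|_1\le4q_{\ell_i}$ and
$\|f(\Gamma)\|\le q_{\ell_i}\big(\sqrt{\Inf_{i,+}(f)}+\sqrt{\Inf_{i,-}(f)}\big)$.
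\end{enumerate}
\end{claim}

\begin{proof}
Let $\Phi_0(\omega)=f(z(\omega))$ and $\Phi_1(\omega)=f(x(\omega),0)$. Raising a flag has the same effect as forcing the label to $0$, so $\E[\Phi_a\mid\omega_i=(\sigma,0)]=f^{(i)}(\sigma,a)$ for $\sigma\in\{0,s_i\}$. By independence, the vectors $\E[\Phi_a\mid\omega_i]-\E\Phi_a$, for $i\le k$, are projections of $\Phi_a$ onto mutually orthogonal subspaces. Bessel's inequality gives
\[
\sum_i\E\big\|\E[\Phi_a\mid\omega_i]-\E\Phi_a\big\|^2\le1.
\]
The variance of a random vector is half the expected squared distance between two independent copies. The states $(s_i,0)$ and $(0,0)$ have probabilities $q_{\ell_i}$ and at least $1/2$. Hence the $i$-th summand is at least $\frac12q_{\ell_i}\|f^{(i)}(s_i,a)-f^{(i)}(0,a)\|^2$. Summing over $a$ proves (i).

Making block $i$ blank moves mass $q_{\ell_i}$ from $(s_i,0)$ to $(0,0)$, and mass $q\le q_{\ell_i}$ from $(-s_i,1)$ to $(0,1)$. Thus $\|\Gamma\|_1\le4q_{\ell_i}$ and
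\[
f(\Gamma)=q_{\ell_i}\big(f^{(i)}(s_i,0)-f^{(i)}(0,0)\big)+q\big(f^{(i)}(-s_i,1)-f^{(i)}(0,1)\big),
\]
which proves (ii).
\end{proof}

\paragraph{Eliminating the rounds.}
For a type $\tau$, consider the following experiment. Draw $i\in[k]$ uniformly, draw $\theta_{-i}$ from the prior, set $\theta_i=\tau$, and run the protocol on $D_\theta^\lambda$. Let $P^\tau$ be the law of $(i,\theta_{-i},\pi)$. For $j\in[r]$ and a sign $s$, define the event
\[
B_{j,s}=\big\{\Inf_{i,s}(f_{\pi_{<j}})>T_j\big\},\qquad\text{where }T_j=\frac{256r^2}{kq_j}.
\]
It is determined by $(i,\theta_{-i},\pi_{<j})$, and its definition does not involve $\tau$. Let $G_j$ be the event that no $B_{l,s}$ with $l\le j$ occurs; $G_0$ always holds.

\begin{claim}\label{claim:markov}
$P^{(j,s)}(B_{j,s})\le1/(16r)$ for all $j\in[r]$ and both signs $s$.
\end{claim}

\begin{proof}
Draw all of $\theta$ from the prior and run the protocol. Apply Claim~\ref{claim:inf}(i) to $f_{\pi_{<j}}$, keep only the blocks of type $(j,s)$, and take expectations. Each block has this type with probability $1/(4r)$, so
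\[
\frac k{4r}\cdot q_j\cdot\E_{P^{(j,s)}}\big[\Inf_{i,s}(f_{\pi_{<j}})\big]\le4.
\]
Markov's inequality bounds the probability in question by $16r/(kq_jT_j)=1/(16r)$.
\end{proof}

\begin{claim}\label{claim:hidden}
Let $0\le j<\ell\le r+1$, and let $E\subseteq G_j$ be an event determined by $i$, $\theta_{-i}$ and the transcript of the first $j$ rounds. Then $|P^{(\ell,s)}(E)-P^\bot(E)|\le1/(24r)$ for both signs $s$.
\end{claim}

\begin{proof}
For $j=0$ the two probabilities are equal, so assume $j\ge1$ and thus $\ell\ge2$. Fix $i$ and $\theta_{-i}$, and let $\Gamma$ be the difference between the distributions $D_\theta$ for $\theta_i=(\ell,s)$ and for $\theta_i=\bot$. For $l\le j$ we have $q_\ell\le q_{l+1}$. So on $G_j$, Claim~\ref{claim:inf}(ii) and~\eqref{eq:schedule} give
\[
\|f_{\pi_{<l}}(\Gamma)\|\le2q_{l+1}\sqrt{T_l}=\frac{16r\,t_{l+1}}{k\sqrt{t_l}}=\frac{16r}{kK},
\qquad
\frac{\|\Gamma\|_1}{\sqrt d}\le\frac{4q_2}{\sqrt k}=\frac1{kK}.
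\]
By smoothness and~\eqref{eq:assume}, the two conditional probabilities of $E$ differ by at most $17r\Lambda/(kK)\le1/(24r)$. Now average over $i$ and $\theta_{-i}$.
\end{proof}

The event $G_{j-1}\cap B_{j,s}$ is determined before round $j$. So Claim~\ref{claim:hidden}, applied with $j-1$ rounds and level $j$, transfers Claim~\ref{claim:markov} to the blank experiment:
\[
P^\bot(G_{j-1}\cap B_{j,s})\le\frac1{16r}+\frac1{24r}.
\]
These $2r$ events cover the complement of $G_r$, which therefore has probability at most $5/24$ under $P^\bot$. For an arbitrary event $E$, we apply Claim~\ref{claim:hidden} to $E\cap G_r$, with $r$ rounds and level $r+1$, and get
\[
P^\bot(E)\le P^\bot(E\cap G_r)+\frac5{24}\le P^{(r+1,s)}(E)+\frac14 .
\]
This holds for both signs, so the total variation distance satisfies
\begin{equation}\label{eq:tv}
d_{\rm TV}\big(P^{(r+1,+)},P^{(r+1,-)}\big)\le\frac12 .
\end{equation}

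\paragraph{From hidden signs to errors.}
Draw $\theta$ from the prior, and let $h$ be the output of the learner on $D_\theta^\lambda$. For a block $i$ of level $r+1$, let $A_i$ be the following event about a fresh $\omega$: block $i$ shows a nonzero symbol, all other blocks of level $r+1$ show $0$, and no block other than $i$ is flagged. These events are disjoint, and each has probability at least $2q(1-2kq)=q$. Let $e_i$ be the error of $h$ on $z(\omega)$ conditioned on $A_i$, and let
\[
Y=\frac1k\sum_{i:\,\ell_i=r+1}e_i\in[0,1].
\]
Then $\err_{D^\lambda_\theta}(h)\ge\lambda qkY=50\alpha Y$. The guarantee of the learner implies $\E Y\le\frac1{50}+\frac1{10}<\frac18$.

On the other hand, conditioned on $A_i$, the symbol of block $i$ is uniform in $\{+,-\}$, and the law of $x(\omega)$ does not depend on $s_i$. The label is $1$ iff this symbol equals $s_i$. Hence there is a quantity $\psi=\psi(i,\theta_{-i},h)\in[0,1]$ such that $e_i=\psi$ if $s_i=+$, and $e_i=1-\psi$ if $s_i=-$. As $h$ is computed from the transcript, \eqref{eq:tv} gives
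\[
\E Y=\frac14\Big(\E_{P^{(r+1,+)}}[\psi]+\E_{P^{(r+1,-)}}[1-\psi]\Big)\ge\frac14\Big(1-\frac12\Big)=\frac18 .
\]
This contradiction refutes~\eqref{eq:assume} and proves Lemma~\ref{lem:main}.\qed

\appendix

\section{Proof of Claim~\ref{claim:smooth}}

Throughout, $\Gamma=D-D'$. Note that $D^\lambda-D'^\lambda=\lambda\Gamma$, and that $\Gamma$ has total mass $0$. We start with a standard way of removing $\delta$.

\begin{lemma}\label{lem:clip}
Let $P,Q$ be $(\eps,\delta)$-indistinguishable, with $\eps\le1$ and $\delta\le1/6$. There is a function $g$ with $|g|\le3\eps$ such that $(1+g)Q$ is a probability distribution and $\|P-(1+g)Q\|_1\le4\delta$. In particular, $\E_Qg=0$.
\end{lemma}

\begin{proof}
Move each $P(o)$ to the nearest point of $[e^{-\eps}Q(o),e^\eps Q(o)]$. By indistinguishability, this removes mass at most $\delta$ and adds mass at most $\delta$. The result has the form $wQ$, where $e^{-\eps}\le w\le e^\eps$, $\|P-wQ\|_1\le2\delta$ and $|\E_Qw-1|\le2\delta$. Take $g=w-\E_Qw$. Then $|g|\le e^\eps-e^{-\eps}\le3\eps$ and $1+g\ge e^{-1}-2\delta\ge0$, and the distance bound follows from the triangle inequality.
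\end{proof}

\paragraph{Axis-wise protocols.}
A partial transcript $\pi$ determines the filters $F_i$ and the parameters $\eps_i$ of the next round. For $z=(x,y)$, let $I(z)=\{i:z\in F_i\}$ and $v_i(z)=(x[i],y)\in V=\{0,1\}^2$. For a nonempty $A\subseteq[d]$ and $v\in V^A$, let $Z_{A,v}$ be the set of all $z$ such that $A\subseteq I(z)$ and $v_i(z)=v_i$ for $i\in A$. Define a vector with one entry for each pair $(A,v)$:
\[
f_\pi(z)_{A,v}=\frac{\mathbf 1\{z\in Z_{A,v}\}}{C_0\,\eps}\prod_{i\in A}6\eps_i,\qquad C_0=e^{18}.
\]
By~\eqref{eq:budget}, $(C_0\eps)^2\|f_\pi(z)\|^2=\prod_{i\in I(z)}(1+36\eps_i^2)-1\le e^{36\eps^2}-1\le(C_0\eps)^2$. So $f_\pi$ maps to the unit ball.

Let $E,j,\xi$ be as in Definition~\ref{def:smooth}. We switch the users from $D^\lambda$ to $D'^\lambda$ one at a time. Fix a user $u$ and the examples of all other users. Let $W_z$ be the law of the transcript of the first $j$ rounds when $u$ holds $z$, and let $W$ be its law when $u$ is absent. It suffices to prove that
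\begin{equation}\label{eq:oneuser}
\Big|\sum_z\Gamma(z)W_z(E)\Big|=O(r\eps)\cdot\big(\xi+\|\Gamma\|_1/\sqrt d\big),
\end{equation}
since multiplying by $\lambda$ and summing over the $n$ users then gives $\Lambda=O(r\lambda\eps n)$.

Let $R=\{l\le j:u\in U_l\}$. Fix $l\in R$ and $\pi_{<l}$. Let $Q_i$ be the law of the output of axis $i$ without $u$, and let $Q_{i,v}$ be its law when $u$ contributes $v\in V$. For an axis with a nonempty filter, $\eps_i\le1$, and Lemma~\ref{lem:clip} gives a function $g_{i,v}$ of that output with $|g_{i,v}|\le3\eps_i$ and $\|Q_{i,v}-(1+g_{i,v})Q_i\|_1\le4\delta$. Define the following function of the transcript:
\[
N_l(z)=\prod_{i\in I(z)}\big(1+g_{i,v_i(z)}\big)-1=\sum_{A,v}\mathbf 1\{z\in Z_{A,v}\}\prod_{i\in A}g_{i,v_i}.
\]
Replacing the at most $rd$ laws $Q_{i,v}$ by $(1+g_{i,v})Q_i$, one after another, shows that
\[
\Big\|W_z-\prod_{l\in R}\big(1+N_l(z)\big)\,W\Big\|_1\le4rd\delta\le4r\eps/\sqrt d .
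\]
This error is allowed by~\eqref{eq:oneuser}. Write the product as $1+\sum_{l\in R}N_l(z)+H(z)$. The constant term contributes nothing to~\eqref{eq:oneuser}, as $\Gamma$ has mass $0$.

Consider a term $N_l$. Under $W$ and given $\pi_{<l}$, the outputs of the axes are independent and each $g_{i,v}$ has mean zero. So terms with different sets $A$ are orthogonal. Applying Cauchy--Schwarz to the $4^{|A|}$ choices of $v$,
\[
\E_W\big[N_l(\Gamma)^2\mid\pi_{<l}\big]\le\sum_{A,v}4^{|A|}\,\Gamma(Z_{A,v})^2\prod_{i\in A}9\eps_i^2=(C_0\eps)^2\|f_{\pi_{<l}}(\Gamma)\|^2 .
\]
The event $E$ is contained in $\{\|f_{\pi_{<l}}(\Gamma)\|\le\xi\}$, which is determined by $\pi_{<l}$. Hence $\E_W[\mathbf 1_E\,|N_l(\Gamma)|]\le C_0\eps\xi$, and these terms contribute at most $rC_0\eps\xi$ in total.

It remains to bound $H$. If the protocol is batched, then $|R|\le1$ and $H=0$. Otherwise $\eps\le1/\sqrt d$, so $r\eps^2\le1$. Fix $z$ and let $L_l=\prod_{l'\in R,\,l'<l}(1+N_{l'}(z))$. Then
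\[
H(z)=\sum_{l\in R}(L_l-1)N_l(z).
\]
Under $W$ and given $\pi_{<l}$, the variable $N_l(z)$ has mean $0$ and second moment at most $e^{9\eps^2}-1$. So the summands are orthogonal, $\E_W(L_l-1)^2\le e^{9r\eps^2}-1$, and
\[
\E_WH(z)^2\le r\big(e^{9r\eps^2}-1\big)\big(e^{9\eps^2}-1\big)=O(r^2\eps^4).
\]
Therefore $\E_W|H(\Gamma)|=O(r\eps^2)\|\Gamma\|_1=O(r\eps)\|\Gamma\|_1/\sqrt d$. This proves~\eqref{eq:oneuser}.

\paragraph{A one-round criterion.}
For the other two models, let $P_D(\cdot\mid\pi)$ be the law of the next round given the partial transcript $\pi$. It suffices to find maps $f_\pi$ such that
\begin{equation}\label{eq:oneround}
d_{\rm TV}\big(P_D(\cdot\mid\pi),P_{D'}(\cdot\mid\pi)\big)\le\Lambda_0\big(\|f_\pi(\Gamma)\|+\|\Gamma\|_1/\sqrt d\big).
\end{equation}
Indeed, couple the two executions optimally, round by round, for as long as they agree. If exactly one of them ends in $E$, they must have parted right after a prefix of a member of $E$. In any given round this has probability at most $\Lambda_0(\xi+\|\Gamma\|_1/\sqrt d)$. So the protocol is $r\Lambda_0$-smooth.

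\paragraph{Shuffle protocols.}
Fix $\pi$, and let $b\ge1$ be the size of the next batch. Its examples are independent of $\pi$. Let $Q_z$ be the law of the union of the messages of one user holding $z$ and $\lceil b/2\rceil-1$ users holding $z_0$. By robustness, $Q_z$ and $Q_{z_0}$ are $(\eps,\delta)$-indistinguishable. Let $g_z$ be given by Lemma~\ref{lem:clip}, and put $f_\pi(z)=g_z/(3\eps)$, an element of the unit ball of $L^2(Q_{z_0})$. Then
\[
\Big\|\sum_z\Gamma(z)Q_z\Big\|_1\le3\eps\|f_\pi(\Gamma)\|+4\delta\|\Gamma\|_1 .
\]
Switch the users of the batch from $D^\lambda$ to $D'^\lambda$ one at a time. When switching user $u$, condition on the examples of the others. If at least $\lceil b/2\rceil-1$ of them hold $z_0$, then the output of the round is a sample from $Q_{z_u}$ together with independent messages. Otherwise, more than $b/2$ of them hold an example other than $z_0$. As $\lambda\le1/4$, Hoeffding's inequality bounds the probability of this by $e^{-b/8}$, and in this case the switch changes the law of the output by at most $\lambda\|\Gamma\|_1$. Summing over the batch,
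\[
\big\|P_D(\cdot\mid\pi)-P_{D'}(\cdot\mid\pi)\big\|_1\le\lambda b\Big(3\eps\|f_\pi(\Gamma)\|+\big(4\delta+e^{-b/8}\big)\|\Gamma\|_1\Big).
\]
Since $b\le n$, $\delta\le\eps/\sqrt d$ and $be^{-b/8}\le3$, we obtain~\eqref{eq:oneround} with $\Lambda_0=O(\lambda\eps n+\sqrt d)$.

\paragraph{Local protocols.}
By pure privacy, the set of possible transcripts does not depend on the inputs. Fix a possible partial transcript $\pi$. Its probability on inputs $z_1,\dots,z_n$ is proportional to a product $\prod_uw_u(z_u)$, which we normalize by $w_u(z_0)=1$. So, given $\pi$, the examples are still independent, and so are the next messages.

Let $Q_{u,z}$ be the law of the next message of user $u$ when she holds $z$. Let $Q_u=Q_{u,z_0}$ and
\[
w_u(z,o)=w_u(z)\,Q_{u,z}(o)/Q_u(o).
\]
Both $w_u(z)$ and $w_u(z,o)$ are ratios of the probabilities of a partial transcript under neighboring inputs, so they lie in $[e^{-\eps},e^\eps]$. Hence
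\[
f_\pi(z)=\frac1{2\eps\sqrt n}\big(w_u(z,\cdot)-1\big)_{u\in[n]}
\]
lies in the unit ball of $\bigoplus_uL^2(Q_u)$.

By Bayes' rule, under $P_D(\cdot\mid\pi)$ the message of user $u$ has density $w_u(D^\lambda,o)/w_u(D^\lambda)$ with respect to $Q_u$. The numerator and denominator lie in $[1/e,e]$. Replacing $D$ by $D'$ changes them by $\lambda w_u(\Gamma,o)$ and $\lambda w_u(\Gamma)$, respectively. Moreover, $w_u(\Gamma)=\E_{o\sim Q_u}w_u(\Gamma,o)$, so $|w_u(\Gamma)|\le\|w_u(\Gamma,\cdot)\|_{L^2(Q_u)}$. It follows that the $\chi^2$-divergence between the two laws of this message is $O(\lambda^2)\|w_u(\Gamma,\cdot)\|^2_{L^2(Q_u)}$. The KL divergence is at most the $\chi^2$-divergence and adds up over independent messages, so
\[
\mathrm{KL}\big(P_D(\cdot\mid\pi)\,\big\|\,P_{D'}(\cdot\mid\pi)\big)=O(\lambda^2\eps^2n)\,\|f_\pi(\Gamma)\|^2 .
\]
Pinsker's inequality gives~\eqref{eq:oneround} with $\Lambda_0=O(\lambda\eps\sqrt n)$. This completes the proof of Claim~\ref{claim:smooth}.\qed

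\end{document}
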